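# The Price of Determinism in Robust Conformal Prediction: Calibration Passes, Test Passes, and Secret Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-loaded robust conformal prediction (RCP) moves Monte Carlo sampling to calibration and predicts with one or a few noisy forward passes. Its prediction sets are random. We ask whether heavier calibration can remove this randomness too, and at what price. We allow any black-box procedure with $M$ calibration passes, $k$ adaptive test passes, and $b$ secret random bits per prediction, facing $\ell_2$ attacks of radius $r$ in dimension $d$. For models that are nearly perfect under Gaussian noise of scale $\sigma$, we determine the asymptotic minimax fraction of wrong labels in the set. It is $(1-\alpha/\theta)_+$, where $\theta=2^{-b}\min\{2^b,\lfloor r^2d/(\sigma^2k\log^2M)\rfloor\}$. In particular, small deterministic sets are possible even with one test pass, and the necessary and sufficient calibration budget is $\exp((1+o(1))\frac r\sigma\sqrt{d/k})$ whenever $k=o(d/\log^2d)$. The upper bound reads the noise from a public Poisson codebook. The lower bound constructs adversarial examples by reversing a Brownian path.

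## 1. Introduction

Conformal prediction (CP) turns a black-box model into a set predictor that covers the true label with probability $1-\alpha$. Robust CP preserves this guarantee when an adversary perturbs the test input. Black-box RCP methods build on randomized smoothing (Cohen et al., 2019; Gendler et al., 2021), and differ in where they spend their forward passes. BinCP samples heavily at both calibration and test time (Zargarbashi & Bojchevski, 2025), while RCP1 uses one sample at each (Zargarbashi et al., 2025).

Zargarbashi, Akhondzadeh & Bojchevski (2026) observe that calibration runs only once and can absorb the sampling cost. Their FLoR$^{(1)}$ calibrates heavily and predicts from one noisy pass. The same input can therefore receive very different sets on different calls. The authors regard this as unavoidable with one pass, and their FLoR$^{(k)}$ reduces it by voting over $k$ passes.

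This remedy returns the cost to test time. *Can the cost of removing randomness be front-loaded as well?* Fixing the seed is not enough. The certificate needs noise that is independent of the attack, and an adversary who knows the seed can choose where the model is evaluated.

We show that the cost can be front-loaded, and we determine it, including the leading constant in the exponent. With $k$ test passes and $b$ secret bits, wrong labels disappear from the sets at

$$\log M\;\approx\;\frac r\sigma\sqrt{\frac{d}{k\,(\lfloor\alpha2^b\rfloor+1)}}.\tag{1}$$

Below this budget we find the exact fraction of wrong labels that must remain (Theorem 5.1). The same law holds with $M$ replaced by the inverse error rate of the model under noise, however heavy the calibration.

The closest earlier bounds count the cells of a single partition that a ball can meet (Filtser, 2020; Vander Woude et al., 2023). They correspond to predictors that round their input once. Our lower bound covers every $k$ and $b$, adaptive passes, arbitrary aggregation, and arbitrary calibration algorithms.

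## 2. Background

**Instances.** An instance is a distribution of $(X,Y)$ on $\mathbb R^d\times[K]$ together with a score $s:\mathbb R^d\times[K]\to\mathbb R$. A *pass* at $z$ returns the vector $s(z,\cdot)$. Let $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\mu=r/\sigma$, and let $\mathcal B_r(x)$ be the closed $\ell_2$ ball. An instance is *$\eta$-accurate* if some threshold $q_0$ satisfies

$$\Pr\big[\{y:s(X+\epsilon,y)\ge q_0\}\ne\{Y\}\big]\le\eta .$$

**Procedures.** A *$(k,b)$-predictor* receives $x$, draws a secret $U$ uniformly from $2^b$ values, makes at most $k$ adaptive passes, and returns a set $\mathcal C(x;U)$. It is deterministic when $b=0$. A *procedure* receives $n$ i.i.d. labelled points, makes at most $M$ adaptive passes in total, and returns a $(k,b)$-predictor. It may use unlimited randomness, but the adversary knows the predictor it returns. We assume measurability throughout.

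**Robust coverage.** As in FLoR, a procedure is *valid* if on every instance

$$\mathbb E\Big[\min_{\tilde x\in\mathcal B_r(X)}\Pr_U[Y\in\mathcal C(\tilde x;U)]\Big]\ge1-\alpha.\tag{2}$$

The expectation is over the test point, the calibration data, and the procedure's randomness.

**Set size.** We measure size on clean inputs by the *false inclusion rate*

$$\mathrm{FI}=\mathbb E\,|\mathcal C(X;U)\setminus\{Y\}|\,/\,(K-1).$$

Let $\mathrm{FI}^\star$ be the infimum, over valid procedures, of the supremum of $\mathrm{FI}$ over $\eta$-accurate instances. Ignoring the model achieves $1-\alpha$: toss one coin at calibration, and output either all labels or none.

**Gaussian tails.** For $G\sim\mathcal N(0,I_d)$ and $x>0$, Laurent & Massart (2000) give

$$\Pr[\|G\|>\sqrt d+\sqrt{2x}]\le e^{-x},\qquad\Pr[\|G\|^2<d-2\sqrt{dx}]\le e^{-x}.\tag{3}$$

## 3. Calibrating over a Public Codebook

With fixed additive noise, the adversary can steer the model to a continuum of points. We instead snap the input to a codebook, so that calibration can inspect the points that an attack can reach.

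**Recall: Poisson functional representation** (Maddison, 2016; Li & El Gamal, 2018). A *codebook* is a unit-intensity Poisson process of points $(z,\lambda)\in\mathbb R^d\times(0,\infty)$. Let $\varphi_\sigma$ be the density of $\epsilon$. Relative to an input $x$, give each point a time and a mark:

$$\tau=\lambda/\varphi_\sigma(z-x),\qquad g=(z-x)/\sigma .$$

The *codeword* $Q(x)$ is the location $z$ with the smallest time, with ties broken by $\lambda$. Almost surely it exists for all $x$, since the supremum of $\varphi_\sigma(z-x)$ over any compact set of inputs is integrable in $z$.

For fixed $x$, the mapping theorem shows that the ordered times $\tau_1<\tau_2<\cdots$ form a unit-rate Poisson process with i.i.d. standard Gaussian marks $g_1,g_2,\dots$ We call the first $m_0$ locations the *list* of $x$. Thus $Q(x)$ has the law of FLoR's test sample, and the list has the law of its calibration samples.

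**How far an attack reaches.** Take $\nu$ independent codebooks. Codebook $c$ *escapes* at $\tilde x$ if $Q_c(\tilde x)$ is not in its list of $x$. Intuitively, forcing $h$ escapes requires splitting the perturbation among $h$ nearly orthogonal directions. The following lemma, proved in § B, makes this precise.

**Lemma 3.1.** *Let $1\le h\le\nu$ and $\delta\in(0,1)$. Set*

$$A=\mu\sqrt{d/h},\qquad B=\log\frac{4\nu\lceil A\rceil}{\delta},\qquad m_0=\Big\lceil\exp\big((\sqrt{A+B}+4\mu)^2\big)\Big\rceil.$$

*For each $x$, with probability at least $1-\delta$, there is no $\tilde x\in\mathcal B_r(x)$ at which $h$ codebooks escape.*

**Codebook RCP.** Choose an integer $0\le j<2^b$ and a level $\alpha_0\in[\frac1{n+1},1)$.

1. Draw and publish $\nu=k2^b$ codebooks, arranged in $2^b$ groups of $k$. Take $m_0$ from Lemma 3.1 with $h=k(j+1)$.
2. Let $\underline s(x,y)$ be the minimum of $s(z,y)$ over the $m=\nu m_0$ points in the lists of $x$. Let $q$ be the $\lfloor\alpha_0(n+1)\rfloor$-th smallest of the calibration values $\underline s(X_i,Y_i)$.
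3. Return $\mathcal C(x;U)=\{y:\max_{c\in\text{group }U}s(Q_c(x),y)\ge q\}$.

**Proposition 3.2.** *Codebook RCP uses $nm$ calibration passes. On every instance, the left side of Eq. 2 is at least $1-j2^{-b}-\alpha_0-\delta$. On every $\eta$-accurate instance, $\mathrm{FI}\le3m\eta/\alpha_0$.*

*Proof.* Given the codebooks, $\underline s$ is a fixed function. By exchangeability, $\underline s(X,Y)\ge q$ with probability at least $1-\alpha_0$. Suppose that this event and the event of Lemma 3.1 at $X$ both hold. At any $\tilde x\in\mathcal B_r(X)$, at most $j$ groups escape entirely. Each remaining group evaluates a listed point, and therefore includes $Y$. This proves the coverage bound.

On an $\eta$-accurate instance, each calibration value is below $q_0$ with probability at most $m\eta$. The event $q<q_0$ requires at least $\alpha_0(n+1)/2$ such values, so by Markov's inequality it has probability at most $2m\eta/\alpha_0$. Otherwise, a wrong label is included only if it scores at least $q_0$ in a test pass. This has probability at most $k\eta\le m\eta$. $\square$

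## 4. Limits of Reducing Stochasticity

We first describe the attack informally. Displace the test point $X$ randomly to a decoy $X'$, and record the passes that the predictor would make there if the label were different. The informative passes lie in a spherical cap around $X$ that calibration almost never samples, so the model can be wrong on that cap unnoticed.

The decoy itself is too far away to be an attack. However, suppose the model also errs on a sparse random set. The recorded passes then look like part of that set, and reveal little about the direction from $X$ to $X'$. The next lemma shows that the inputs fooled by these errors must consequently come close to $X$.

**Lemma 4.1.** *Let $(\omega_v)_{0\le v\le t}$ be Brownian motion in $\mathbb R^d$, started uniformly in a cube of side $\ell$. Let $I$ be an index in a finite set, determined by $\omega_t$ and independent randomness. Suppose $\Pr[I=i\mid\omega]\le\Gamma\pi_i$ for a fixed probability vector $\pi$. Let $E_i\subseteq\mathbb R^d$ be fixed sets with $\omega_t\in E_I$ almost surely. Then, with probability at least $1-2\delta-o(1)$,*

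$$\operatorname{dist}(\omega_0,E_I)\le\sqrt{t/2}\,\Big(\sqrt{\log(\Gamma/\delta)}+\sqrt{\log(1/\delta)}\Big).$$

*The term $o(1)$ depends only on $\ell,d,t$ and vanishes as $\ell\to\infty$.*

The bound has no dimension factor, although $\|\omega_t-\omega_0\|\approx\sqrt{td}$. The proof uses the forward–backward martingale decomposition of Lyons & Zheng (1988).

*Proof.* Let $\check\omega_v=\omega_{t-v}$. Its increments are Brownian, and given them its starting point is uniform on a translate of the cube. Hence

$$d_{\rm TV}\big(\text{law of }\check\omega,\ \text{law of }\omega\big)\le\mathbb E\|\omega_t-\omega_0\|_1/\ell=o(1).\tag{4}$$

For nonempty $E_i$, let $\phi_i$ be a smooth 1-Lipschitz function within $\xi$ of $\operatorname{dist}(\cdot,E_i)$. Put

$$F_i(\omega)=\phi_i(\omega_t)-\phi_i(\omega_0)-\tfrac12\int_0^t\Delta\phi_i(\omega_v)\,dv .$$

The integral is unchanged by time reversal, so

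$$\phi_I(\omega_0)-\phi_I(\omega_t)=\tfrac12\big(F_I(\check\omega)-F_I(\omega)\big).\tag{5}$$

By Itô's formula, under Brownian motion from any starting point, $F_i$ is the final value of a centred continuous martingale with quadratic variation at most $t$. Each of $\pm F_i$ therefore exceeds $\sqrt{2tx}$ with probability at most $e^{-x}$.

The index $I$ depends on $\check\omega$ only through its starting point. By Eq. 4, $F_I(\check\omega)\le\sqrt{2t\log(1/\delta)}$ except with probability $\delta+o(1)$. In the forward direction,

$$\Pr\big[-F_I(\omega)>\sqrt{2t\log(\Gamma/\delta)}\big]\le\Gamma\sum_i\pi_i\,\frac\delta\Gamma=\delta .$$

Substitute both bounds into Eq. 5 and let $\xi\to0$. $\square$

This leads to a lower bound that holds in finite dimension.

**Proposition 4.2.** *Let $1\le j\le2^b$ be an integer, $\theta=j2^{-b}$, and $h=kj$. Let $\kappa\in(0,\frac15]$, $\delta\in(0,1)$, $0<p\le\delta/(3h)$, $D>0$, and $\eta_0>\Pr[\|\epsilon\|>D]$. Set $\Lambda=\sqrt{\log(1/p)}+2\sqrt{\log(2h/\delta)}$, and assume*

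$$d\ge9\Lambda^2/\kappa^2,\qquad r>(1+\kappa)^2D\sqrt h\,\Lambda^2/d.\tag{6}$$

*Then every valid procedure has $\mathrm{FI}\ge1-(\alpha+9\delta)/\theta$*

*(i) on some $(\eta_0+4p)$-accurate instance, for any finite $n$ and $M$;*

*(ii) on some $\eta_0$-accurate instance, if $M\le\delta/(3p)$.*

*Proof.* Put $R=(1+\kappa)D$, and define $t$ by $\sqrt{t/2}=(1+\kappa)R\Lambda/d$.

**The instances.** Our models round their input to a cubic grid, so we identify passes with grid points. Choose the grid fine enough that, for every $x$, the rounding of $x+\epsilon$ lies in $\mathcal B_D(x)$ with probability at least $1-\eta_0$. Let $e_y$ be the one-hot vector of label $y$, and write $s_{x,y}(z)=e_y\mathbb I[\|z-x\|\le D]$.

Take $J$ disjoint congruent cubes made of grid cells. Each contains the $2D$-neighbourhood of an inner cube of side $\ell$. In this proof, $o(1)$ refers to $\ell,J\to\infty$. For each cube, draw independently:

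- a Brownian path from a uniform point $X$ of the inner cube to $X'=X+\sqrt t\,G$;
- a uniform ordered pair $(Y,Y')$ of distinct labels;
- i.i.d. symbols $W(z)\in\{0,1,*\}$ at its grid points, with probabilities $p,p,1-2p$.

Define the cap

$$H=\{z\in\mathcal B_R(X):\langle G,z-X\rangle\ge R\sqrt{2\log(1/p)}\}.$$

On this cube, the *clean* model is $s_{X,Y}$, and the *faulty* model is

$$s(z,\cdot)=\begin{cases}W(z)\,e_{Y'}&W(z)\ne*,\\ s_{X',Y'}(z)&W(z)=*,\ z\in H,\\ s_{X,Y}(z)&\text{otherwise.}\end{cases}$$

Both models vanish outside the cubes. The data distribution is uniform on the $J$ pairs $(X,Y)$.

Given the clean instance, the models differ at any fixed grid point with probability at most $3p$. A union bound along the clean run of an algorithm gives:

$$\text{an algorithm with }N\text{ passes runs identically on both models, except with probability }3Np.\tag{7}$$

The clean instance is $\eta_0$-accurate with $q_0=1$. By the law of large numbers over cubes, the faulty instance is $(\eta_0+4p)$-accurate with probability $1-o(1)$.

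**Step 1: isolate the test cube.** Run the procedure on the faulty instance, and let $\Omega$ be the cube of the test point. The calibration data and passes touch at most $n+M$ cubes. We may therefore replace the contents of $\Omega$ by an independent copy during calibration, which changes the predictor with probability at most $(n+M)/J=o(1)$.

The predictor and the answers outside $\Omega$ are now independent of the contents of $\Omega$. Let $f$ be the expected false inclusion rate of this predictor when $\Omega$ carries the clean model.

**Step 2: plant the decoy's passes.** Choose a uniformly random set $\mathcal U$ of $j$ secret values. For each of them, run the predictor at $X'$ with the model $s_{X',Y'}$ on $\Omega$. Let $T$ be the set of points queried in $\Omega$, so $|T|\le h$. Let $\rho$ be the fraction of these runs whose set contains $Y$. In these runs $Y$ is a uniformly random wrong label, so Eq. 4 gives

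$$\mathbb E\rho=f+o(1).$$

Define $W^+(z)=\mathbb I[\|z-X'\|\le D]$ on $T$, and $W^+=W$ elsewhere.

Condition on the predictor, the answers outside $\Omega$, and $(Y,Y',\mathcal U)$. For a symbol configuration $w$, consider the runs indexed by $\mathcal U$ when a pass at $z\in\Omega$ is answered by $w(z)e_{Y'}$. Let $E_{w,\rho'}$ be the set of inputs at which none of these runs meets the symbol $*$, and exactly a fraction $\rho'$ of them include $Y$. By construction, $X'\in E_{W^+,\rho}$.

**Step 3: find a nearby input.** The index $I=(W^+,\rho)$ is a function of $X'$ and $W$. Planting fixes at most $h$ symbols, each to a value of probability $p$. Hence

$$\Pr[W^+=w\mid\text{path}]\le p^{-h}\Pr[W=w].$$

Since $\rho$ takes $j+1\le2h$ values, Lemma 4.1 applies with $\Gamma=2hp^{-h}$. Except with probability $2\delta+o(1)$,

$$\operatorname{dist}(X,E_{W^+,\rho})\le\sqrt{t/2}\,\sqrt h\,\Lambda=(1+\kappa)^2D\sqrt h\,\Lambda^2/d<r.$$

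**Step 4: the faulty model realizes the planted answers.** We claim that $s(z,\cdot)=W^+(z)e_{Y'}$ wherever $W^+(z)\ne*$. Off $T$ this holds by definition. On $T$ we use three events, each failing with probability at most $\delta+o(1)$.

- $W=*$ on $T$. This uses the independence of $T$ and $W$, and $2hp\le\delta$.
- $d/(1+\kappa)\le\|G\|^2\le2d$. This follows from Eq. 3, since $\log(2/\delta)\le\Lambda^2/4\le\kappa^2d/36$.
- $\langle G,z-X'\rangle\ge-R\sqrt{2\log(h/\delta)}$ for all $z\in T\cap\mathcal B_R(X')$. By Eq. 4, we may treat $G$ as independent of $X'$, and hence of $T$. A union bound then applies.

On these events, $\|X'-X\|\le\sqrt{2dt}=2(1+\kappa)^2D\Lambda/\sqrt d\le\kappa D$.

Let $z\in T$. If $z$ lies outside both $\mathcal B_D(X)$ and $\mathcal B_D(X')$, both sides of the claim are zero. Otherwise $z$ is within distance $R$ of both centres, and

$$\langle G,z-X\rangle=\sqrt t\,\|G\|^2+\langle G,z-X'\rangle\ge\sqrt2R\big(\Lambda-\sqrt{\log(h/\delta)}\big)\ge R\sqrt{2\log(1/p)}.$$

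So $z\in H$, and $s(z,\cdot)=s_{X',Y'}(z)=W^+(z)e_{Y'}$, as claimed.

**Step 5: apply validity.** Except with probability $5\delta+o(1)$, Steps 3 and 4 give an input in $\mathcal B_r(X)$ at which only a fraction $\rho$ of the runs in $\mathcal U$ cover $Y$ under the faulty model. Averaging Eq. 2 over the faulty instances yields

$$1-\alpha\le1-\theta+\theta f+5\delta+o(1).$$

Thus $f\ge1-(\alpha+5\delta)/\theta-o(1)$. By Eq. 7, applied to the test passes in $\Omega$, the faulty instances have average $\mathrm{FI}$ at least $f-\delta-o(1)$. Taking $\ell,J$ large proves (i).

For (ii), apply Eq. 7 to calibration and prediction together. Passing to the clean instances changes the average $\mathrm{FI}$ by at most $3(M+k)p\le2\delta$. $\square$

## 5. The Exact Trade-off

The two bounds meet in high dimension. For $c>0$ define

$$L=\min\{\log M,\log(1/\eta)\},\qquad\theta_c=2^{-b}\min\Big\{2^b,\Big\lfloor\frac{c\,\mu^2d}{kL^2}\Big\rfloor\Big\}.$$

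We read $(1-\alpha/\theta)_+$ as zero when $\theta=0$.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$, $K\ge2$, and $r,\sigma>0$. Let $d\to\infty$, and let $n,M,k,b,\eta$ vary with $d$ so that $n\to\infty$, $L/\log d\to\infty$, and $\log(1/\eta)=o(d)$. Then for every fixed $\gamma\in(0,1)$,*

$$\Big(1-\frac{\alpha}{\theta_{1-\gamma}}\Big)_+-o(1)\;\le\;\mathrm{FI}^\star\;\le\;\Big(1-\frac{\alpha}{\theta_{1+\gamma}}\Big)_++o(1).$$

*Proof.* **Upper bound.** Write $\theta=\theta_{1+\gamma}$. We may assume $k\le d$ and $2^b\le2d$. Indeed, if either limit is exceeded, we discard only the excess passes or bits, and $\theta\le2\mu^2/L^2\to0$ both before and after. If $\theta=1$, use the procedure that ignores the model.

Otherwise, run Codebook RCP on $n'=\min\{n,d\}$ points, with $j=2^b\theta$ and $\alpha_0=\delta=1/(n'+1)$. Since $k(j+1)>(1+\gamma)\mu^2d/L^2$, we have $A<L/\sqrt{1+\gamma}$. Also $B=O(\log d)$, so

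$$\log m\le(1+o(1))\,L/\sqrt{1+\gamma}.$$

Hence $n'm\le M$ for large $d$, and $m\eta/\alpha_0\to0$. By Proposition 3.2, $\mathrm{FI}=o(1)$ and the robust miscoverage is at most $\theta+2\delta$.

Finally, with probability $(1-\alpha/(\theta+2\delta))_+$, let calibration return the predictor that always outputs all labels. The resulting procedure is valid and has the claimed rate.

**Lower bound.** Write $\theta=\theta_{1-\gamma}$, and assume $\theta>\alpha$, since otherwise there is nothing to prove. Set $j=2^b\theta$. Then $1\le h=kj\le(1-\gamma)\mu^2d/L^2$, so $L=O(\sqrt d)$. Apply Proposition 4.2 with

$$p=e^{-L}/d,\quad\delta=d^{-1/2},\quad\kappa=d^{-1/8},\quad D=\sigma\big(\sqrt d+\sqrt{2\log(3/\eta)}\big),\quad\eta_0=\eta/2.$$

Here $\Lambda^2=(1+o(1))L$ and $D=(1+o(1))\sigma\sqrt d$. For large $d$, we therefore have $3hp\le\delta$ and Eq. 6. If $L=\log(1/\eta)$, then $\eta_0+4p\le\eta$ and part (i) applies. If $L=\log M$, then $3Mp\le\delta$ and part (ii) applies. $\square$

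**Deterministic sets.** For $b=0$, the rate $\mathrm{FI}^\star$ drops from $1-\alpha$ to $0$ as $L$ crosses $\mu\sqrt{d/k}$. Below this point, no procedure does asymptotically better in the worst case than ignoring the model. Using four times as many test passes takes the square root of the required calibration budget.

**The value of a secret bit.** The quantity $\theta$ is the fraction of secret values that one perturbation can defeat simultaneously. Wrong labels vanish once $\theta\le\alpha$, which gives Eq. 1. While $2^b<1/\alpha$, secret bits do not lower this critical budget. Once $2^b\gg1/\alpha$, each further bit is worth a doubling of $k$.

**A finite example.** Take the ImageNet dimension $d=150528$, with $\sigma=0.5$, $r=0.25$, $\alpha=0.1$, $k=1$, and $b=0$. Proposition 4.2 applies with $D=200$, $\kappa=0.1$, $\delta=0.01$, and $p=e^{-61}$. Every valid procedure with at most $10^{24}$ calibration passes therefore has $\mathrm{FI}\ge0.81$ on some $10^{-31}$-accurate instance. With fresh noise, FLoR$^{(1)}$ handles these one-hot instances with a budget independent of $d$.

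## 6. Conclusion

Heavy calibration can make robust prediction sets deterministic, even with one test pass. The optimal price is exponential in $(r/\sigma)\sqrt{d/k}$, and it must be paid both in calibration passes and in model accuracy. Codebook RCP attains this exponent and the whole trade-off with secret bits. The dimension-free cost of front-loaded RCP therefore depends on the randomness of its predictor. Related work and limitations follow in § A.

## A. Related Works and Limitations

Lucas et al. (2023) fix or cycle the seeds of randomized defenses, and report little loss against gradient attacks once several noise samples are used. Their evidence is empirical, whereas Theorem 5.1 concerns what can be guaranteed for a black box. Levine & Feizi (2021) give deterministic smoothing for $\ell_1$. Głuch & Urbanke (2020) obtain $\ell_2$ robustness from partitions in which most perturbation balls lie inside one cell, using cells of diameter of order $rd$. Front-loading allows much smaller cells, because calibration can inspect many of them.

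Vander Woude et al. (2023) show that, for any partition into cells of diameter at most $2D$, some ball of radius $r$ meets at least $(1+r/D)^d$ cells. Filtser (2020) proves a related bound for sparse partitions. At $D=\sigma\sqrt d$, this count already exhibits our exponent for $k=1$ and $b=0$. These volume arguments concern a single rounding map, and do not by themselves bound the coverage or set size of a general procedure.

The Poisson representation and the forward–backward decomposition are existing tools. Naor et al. (2006) use the latter to bound displacements of reversible chains. The comparison between a random set and its planted version appears in proofs of the spread lemma (Mossel et al., 2022). Our contributions are the uniform escape bound, the attack that combines planting with time reversal, and the resulting sharp trade-off.

**Limitations.** (i) **Cost model.** We count forward passes, and do not bound the cost of storing or searching the codebooks. (ii) **Worst-case instances.** The hard distributions spread over a large region of $\mathbb R^d$, and particular trained networks may behave better. We report no experiments. (iii) **Sharpness.** Both propositions hold in finite dimension, but we match their constants only when $L\gg\log d$. (iv) **Marginal guarantee.** Eq. 2 averages over calibration, including the codebooks and, when needed, the coin that selects the full set.

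## B. Supplementary to Theory

*Proof of Lemma 3.1.* Let $a=\lceil A\rceil$ and $\zeta=\delta/(2\nu)$, so that $B=\log(2a/\zeta)$ and $m_0\ge a$. Write $\tau_{c,i}$ and $g_{c,i}$ for the times and marks of codebook $c$ relative to $x$. Let $\bar g_c$ be the average of its first $a$ marks.

**Times.** The ratios $\tau_{c,i}/\tau_{c,i+1}$ are independent $\mathrm{Beta}(i,1)$ variables. Hence $i\tau_{c,a}/(a\tau_{c,i})$, for $i\ge a$, is a nonnegative martingale with mean one. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,

$$\tau_{c,i}/\tau_{c,a}\ge\zeta i/a\qquad\text{for all }c\text{ and all }i\ge a.\tag{8}$$

**Marks.** Fix a set $S$ of $h$ codebooks and ranks $i_c>a$ for $c\in S$. Put

$$u=\frac1h\sum_{c\in S}\log i_c,\qquad V=\sum_{c\in S}(g_{c,i_c}-\bar g_c)\sim\mathcal N\big(0,h(1+1/a)I\big).$$

By Eq. 3, except with probability $\prod_{c\in S}(\zeta/i_c^2)$,

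$$\|V\|/h\le\sqrt{1+1/a}\,\Big(\sqrt{d/h}+\sqrt{4u+2\log(1/\zeta)}\Big).\tag{9}$$

Summed over all $S$ and all ranks, the failure probabilities total at most $(\nu\zeta\sum_{i\ge2}i^{-2})^h\le\delta/2$. From now on, assume Eq. 8 and every instance of Eq. 9.

**No simultaneous escape.** Suppose that the $h$ codebooks in $S$ escape at $\tilde x=x+\sigma v$, where $\|v\|\le\mu$. Let $i_c>m_0$ be the ranks, relative to $x$, of their codewords at $\tilde x$. Then $u>\log m_0\ge B$.

Relative to $\tilde x$, a point has log-time $\log\tau-\langle v,g\rangle+\|v\|^2/2$. Compare the codeword with each of the first $a$ points and average. This gives

$$\log(\tau_{c,i_c}/\tau_{c,a})\le\langle v,g_{c,i_c}-\bar g_c\rangle .$$

Average over $c\in S$, and apply Eq. 8 and Eq. 9:

$$u-\log(a/\zeta)\le\mu\|V\|/h\le A+\tfrac12+\mu\sqrt{12u}.$$

The last step uses $A\sqrt{1+1/a}\le A+\frac12$ and $\log(1/\zeta)\le u$. Thus $u\le A+B+4\mu\sqrt u$, which implies $\sqrt u\le\sqrt{A+B}+4\mu$. This contradicts $u>\log m_0$. $\square$
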